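\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Hb}{\mathsf{H}_{\mathrm b}}

\begin{document}
\title{\textbf{On the Optimality of Lookup Tables\\ for Linear PIR Schemes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $N$-server PIR scheme of Blackburn, Etzion and Paterson, a query asks for a sum containing at most one substring of each of the $M$ files. We ask how many binary linear combinations of substrings a server must store in order to answer every such query by adding $R$ of them. For two servers this is the covering code problem, and the sphere-covering bound is asymptotically tight. We show that for more servers the answer is governed by plain lookup tables. When $M/R$ is bounded and stays away from the integer strictly below it, the optimum is $\Theta(MN^{\lceil M/R\rceil})$. For fixed $N\ge3$ and integer $M/R\to\infty$, tables are optimal including the leading constant. We also treat all binary linear schemes with $N-1$ substrings per file, one-substring answers and whole-substring access. If $N$ and $M/N$ grow and each server may store $N^\gamma$ times the database, their optimal total access complexity tends to $1/(\lfloor\gamma\rfloor+1)$.
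\end{abstract}

\section{Introduction}

A \emph{private information retrieval (PIR)} scheme~\cite{CKGS98} lets a user obtain one of $M$ files from $N$ servers while hiding its index from each server. Its \emph{rate} is the file size divided by the download. For a replicated database the best rate tends to $\frac{N-1}{N}$ as $M$ grows~\cite{SJ17}. The scheme of Tajeddine et al.~\cite{TGE18} and that of Blackburn, Etzion and Paterson (the B-E-P scheme)~\cite{BEP17} reach this value by cutting each file into $N-1$ substrings and downloading one linear combination from each server.

Zhang, Yaakobi, Etzion and Schwartz~\cite{ZYES18} studied the \emph{access complexity} of such schemes, that is, the amount of data the servers must read. They reduced it by storing redundant combinations chosen according to a covering code, which prepares a server for every linear query. They also noticed that the B-E-P scheme uses only some of the linear queries, and gave one small instance in which this saves storage.

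\begin{example}\label{ex:intro}
Let $N=M=3$, and let a server read two stored substrings per query. Arbitrary queries require $13$ stored substrings, whereas $11$ are shown in~\cite{ZYES18} to suffice for B-E-P queries. In fact $10$ suffice. Store the eight nonzero sums that a query can request from the first two files, together with the two substrings of the third file.
\end{example}

The last construction is just a pair of lookup tables, and it makes no use of cancellation. This leads to our question: \emph{can coding serve the B-E-P queries substantially better than lookup tables?}

Let $\ell_N(M,R)$ be the least number of stored binary combinations from which every B-E-P query is obtained by adding at most $R$. Tables use at most $RN^{\lceil M/R\rceil}$ combinations. Counting the queries gives a lower bound of about $\frac Re N^{M/R}$. The two differ by the rounding in the exponent and by the factor $e$. For $N=2$ covering codes close the gap in favour of the counting bound. We prove that for more servers it closes in favour of the tables.

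\begin{itemize}
\item \emph{The rounding is necessary.} For fixed $k\ge2$ and $\eta>0$ we have $\ell_N(M,R)=\Theta(MN^k)$ whenever $k-1+\eta\le M/R\le k$, uniformly in $N$ and $M$ (Theorem~\ref{thm:stair}).
\item \emph{Changing the scheme does not remove it.} Consider all binary linear schemes with $N-1$ substrings per file, one-substring answers and whole-substring access. If each server stores at most $N^\gamma$ times the database, the optimal total access complexity tends to $1/(\lfloor\gamma\rfloor+1)$ as $N$ and $M/N$ grow (Theorem~\ref{thm:all}).
\item \emph{The factor $e$ is special to two servers.} For fixed $N\ge3$ we have $\ell_N(kR,R)=(1-o(1))RN^k$ as $k\to\infty$, uniformly in $R$ (Theorem~\ref{thm:const}).
\end{itemize}

Work following~\cite{ZYES18} has considered batches of unrestricted linear queries~\cite{EFS21,NY20}, and covering codes have been applied to real linear queries with quantized coefficients~\cite{RRT24}. PIR with preprocessing~\cite{BIM04,HR26} achieves polynomially sublinear access, but those schemes have vanishing rate. The closest lower bound that we know comes from additive number theory. Zhelezov~\cite{Zhe17} proved that an additive basis of order two for the $0/1$ vectors of weight three in $\F_3^d$ has at least $cd^2$ elements, for a constant $c>0$. Our bound extends this to every weight, order and field.

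Section~\ref{sec:stat} sets up the model. Section~\ref{sec:graded} proves a graded version of the sphere-covering bound. Section~\ref{sec:main} treats first many servers and then a fixed number of servers. Section~\ref{sec:concl} lists what remains open.

\section{Problem Statement}\label{sec:stat}

A \emph{scalar linear scheme} with $N\ge2$ servers and $M$ files is specified as follows.

\begin{itemize}
\item Each file is cut into $N-1$ substrings of equal length. A binary linear combination of substrings is identified with its coefficient vector $q=(q^1,\dots,q^M)$, whose \emph{blocks} $q^i$ lie in $\F_2^{N-1}$. Let $E_f$ be the space of vectors supported on block $f$.
\item To retrieve file $f$, the user draws queries $q_1,\dots,q_N$ whose span contains $E_f$, and server $\nu$ returns the combination $q_\nu$. The distribution of each $q_\nu$ does not depend on $f$. The rate is $\Omega=\frac{N-1}N$.
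\item Each server stores its own list of combinations $h_1,\dots,h_\ell$, where $\ell\le\epsilon(N-1)M$. It thus holds at most $\epsilon$ times the size of the database.
\item Every query that server $\nu$ may receive is a sum of at most $R_\nu$ entries of its list. The \emph{total access complexity} is $\Delta=\sum_\nu R_\nu/((N-1)M)$.
\end{itemize}

The parameters $\Omega,\Delta,\epsilon$ are normalized as in~\cite{ZYES18}. As in the covering code approach of that paper, storage is linear and stored substrings are read whole. All our lower bounds refer to this model.

Let $A\subseteq\F_2^{N-1}$ consist of the zero vector and the $N-1$ unit vectors. In the B-E-P scheme each query is uniform on $A^M$. Thus, for $1\le R\le M$, the number $\ell_N(M,R)$ is the least length of a list such that every element of $A^M$ is a sum of at most $R$ entries.

The following construction is the table method of~\cite{ADKF70}. Tables of this kind were used for PIR in~\cite{BIM04}.

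\begin{proposition}\label{prop:table}
Let $k=\lceil M/R\rceil$ and $s=M-(k-1)R$. Then
\[
\ell_N(M,R)\le s(N^k-1)+(R-s)(N^{k-1}-1).
\]
\end{proposition}
\begin{proof}
Form $s$ groups of $k$ files and $R-s$ groups of $k-1$ files. Store every nonzero query supported on one group.
\end{proof}

In the other direction there is the sphere-covering bound
\begin{equation}\label{eq:sphere}
N^M\le\sum_{j=0}^R\binom{\ell}{j}.
\end{equation}
For $N=2$ the set $A^M$ is the whole space, and linear covering codes meet~\eqref{eq:sphere} asymptotically~\cite{CF85}. In particular,
\begin{equation}\label{eq:two}
\lim_{k\to\infty}\ \lim_{R\to\infty}\frac{\ell_2(kR,R)}{R\,2^k}=\frac1e .
\end{equation}

\section{Access Complexity Using a Graded Bound}\label{sec:graded}

If no cancellation occurs, some summand of a query involving all the files must involve at least $\lceil M/R\rceil$ of them. To keep this argument in the presence of cancellation, we replace the number of files by the degree of a polynomial. The same pigeonhole on degrees underlies the equations of secant varieties obtained by prolongation~\cite{SS09} and the lemma of Croot, Lev and Pach~\cite{CLP17}.

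Let $\cA$ be the commutative $\F_2$-algebra generated by $y_{i,j}$, for $1\le i\le M$ and $1\le j\le N-1$, subject to $y_{i,j}y_{i,j'}=0$ for all $i,j,j'$, including $j=j'$. A nonzero monomial has at most one variable from each file. Hence $\dim\cA=N^M$, all degrees are at most $M$, and the space $\cA_{\le u}$ of elements of degree at most $u$ has dimension
\[
V(u)=\sum_{0\le d\le u}\binom Md(N-1)^d .
\]
In particular $V(u)=0$ for $u<0$. Define
\[
\varphi_i(v)=1+\sum_{j}v_jy_{i,j},\qquad \Phi(q)=\prod_{i=1}^M\varphi_i(q^i).
\]
The relations give $\Phi(q+q')=\Phi(q)\Phi(q')$. The elements $\Phi(a)$, $a\in A^M$, are linearly independent, because their terms of highest degree are distinct monomials.

\begin{theorem}\label{thm:graded}
Let $W$ be the span of $\Phi(q)$ over all sums $q$ of at most $R$ entries of a list $h_1,\dots,h_\ell$. For every integer $k\ge1$,
\[
\dim W\le\sum_{j=0}^R\binom\ell j V(u_j),
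\]
where $u_j=\min\{(k-1)(R-j),\,M-kj\}$. In particular, at most this many elements of $A^M$ are such sums.
\end{theorem}
\begin{proof}
Write $\Phi(h_b)=\lambda_b+\mu_b$, where $\lambda_b$ collects the terms of degree less than $k$. For $|S|\le R$,
\[
\Phi\Big(\sum_{b\in S}h_b\Big)=\sum_{J\subseteq S}\mu_J\prod_{b\in S\setminus J}\lambda_b,
\qquad \mu_J=\prod_{b\in J}\mu_b .
\]
Let $|J|=j$. The product of the $\lambda_b$ has degree at most $(k-1)(R-j)$. All terms of $\mu_J$ have degree at least $kj$, so $\mu_J$ annihilates the monomials of degree greater than $M-kj$. The summand indexed by $J$ therefore lies in $\mu_J\cA_{\le u_j}$. This space depends only on $J$ and has dimension at most $V(u_j)$.
\end{proof}

The case $k=1$ gives~\eqref{eq:sphere}. Larger $k$ can give much more.

\begin{example}
Take $M=3$ and $R=2$, as in Example~\ref{ex:intro}, with $N$ arbitrary. The bound~\eqref{eq:sphere} has order $N^{3/2}$. Theorem~\ref{thm:graded} with $k=2$ reads $N^3\le V(2)+\ell V(1)$, so
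\[
\frac{(N-1)^3}{3N-2}\le\ell_N(3,2)\le N^2+N-2 .
\]
\end{example}

\begin{lemma}\label{lem:est}
In Theorem~\ref{thm:graded}, suppose that $s=M-(k-1)R\ge1$, and put $z=3M/(sN)$. If $z\le c\le1$ and $\ell\le csz^{-k}$, then $\dim W\le(ec)^sN^M$.
\end{lemma}
\begin{proof}
Put $v_j=M-u_j=kj+\max\{s-j,0\}$, so that $v_j\ge s$. The number $V(u_j)$ counts the words of $A^M$ with at least $v_j$ zero blocks. Hence
\[
\frac{V(u_j)}{N^M}\le\binom M{v_j}N^{-v_j}\le\Big(\frac{eM}{v_jN}\Big)^{v_j}\le z^{v_j}.
\]
Using $\binom\ell j\le\ell^j/j!$ we obtain
\[
\frac{\dim W}{N^M}\le\sum_{j\ge0}\frac{(cs)^j}{j!}\,c^{\max\{s-j,0\}}\le c^se^s.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:stair}
Let $N\ge2$, $1\le R\le M$, $k=\lceil M/R\rceil$ and $s=M-(k-1)R$. Then
\[
s\Big(\frac{s}{18M}\Big)^kN^k\le\ell_N(M,R)\le RN^k .
\]
Consequently, if $k-1+\eta\le M/R\le k$ with $\eta>0$, then $\ell_N(M,R)=\Theta(MN^k)$, with constants depending only on $k$ and $\eta$.
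\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:table}. If $sN<18M$, the claimed lower bound is less than $M$, and it holds because the list must span a space of dimension $(N-1)M$.

Otherwise $z\le1/6$, and the claimed bound equals $s(6z)^{-k}\le sz^{-k}/6$. By Lemma~\ref{lem:est} with $c=1/6$, a list of at most this length serves less than a $2^{-s}$ fraction of $A^M$. For the last assertion, note that $s\ge\eta R\ge\eta M/k$.
\end{proof}

Theorem~\ref{thm:graded} and Lemma~\ref{lem:est} hold verbatim over any field. Repeated summands can be allowed by listing each vector $R$ times. Moreover, for fixed $M$ and large $N$, more than half of $A^M$ has weight exactly $M$. So for fixed $R\le M$, the smallest set whose sums of at most $R$ elements include all $0/1$ vectors of length $d$ and weight $M$ has size $\Theta(d^{\lceil M/R\rceil})$. The upper bound is given by the $0/1$ vectors of weight at most $\lceil M/R\rceil$. The case $M=3$, $R=2$ over $\F_3$ is the result of~\cite{Zhe17}.

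\section{Storage vs. Access Complexity}\label{sec:main}

\subsection{Arbitrary scalar linear schemes with many servers}

The only property of $A^M$ used above is that its image under $\Phi$ spans a large space. Privacy forces this property in every scalar linear scheme.

\begin{lemma}\label{lem:priv}
In a scalar linear scheme, choose $N'\ge1$ servers, and let $\cQ$ be the set of queries that at least one of them may receive. Then $\Phi(\cQ)$ spans a space of dimension at least $(N')^{M-N}$.
\end{lemma}
\begin{proof}
Call a tuple $(q_1,\dots,q_N)$ for file $f$ \emph{regular} if its queries agree outside block $f$ and the elements $\varphi_f(q_\nu^f)$ are linearly independent.

Suppose that no $q_\nu$ lies in $E_f\setminus\{0\}$. Then the span of the queries properly contains $E_f$, so it has dimension $N$ and the queries are independent. Modulo $E_f$ they are nonzero and span a line, so over $\F_2$ they agree outside block $f$. Their independence now shows that the tuple is regular.

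Let $p_f$ be the probability that the tuple for file $f$ is not regular. We have shown that $p_f\le\sum_\nu\Pr[q_\nu\in E_f\setminus\{0\}]$. The sets $E_f\setminus\{0\}$ are disjoint, and the distribution of $q_\nu$ does not depend on $f$. Hence $\sum_fp_f\le N$.

For a prefix $w$ consisting of the first $f$ blocks of a member of $\cQ$, let $d(w)$ be the dimension of the span of $\prod_{i>f}\varphi_i(q^i)$ over all $q\in\cQ$ with that prefix. The algebra $\cA$ is a tensor product over the files. Therefore, if $w$ has $f-1$ blocks and its extensions $(w,v_1),\dots,(w,v_t)$ have linearly independent $\varphi_f(v_j)$, then
\begin{equation}\label{eq:fibre}
d(w)\ge\sum_{j=1}^td(w,v_j)\ge t\prod_{j=1}^td(w,v_j)^{1/t}.
\end{equation}
Let $D_f=\E\ln d(q_\nu^1,\dots,q_\nu^f)$, where $\nu$ is uniform among the chosen servers. By privacy we may compute both $D_{f-1}$ and $D_f$ from the tuple for file $f$. Apply~\eqref{eq:fibre} with $t=N'$ to a regular tuple, and with $t=1$ to each chosen query of any other tuple. This gives
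\[
D_{f-1}\ge D_f+(1-p_f)\ln N'.
\]
Since $D_M=0$, we conclude that $D_0\ge(M-N)\ln N'$.
\end{proof}

\begin{theorem}\label{thm:all}
Fix $\gamma\ge0$, and let $\Delta^*$ be the least total access complexity of a scalar linear scheme with $\epsilon=N^\gamma$. If $N\to\infty$ and $M/N\to\infty$, then
\[
\Delta^*\longrightarrow\frac1{\lfloor\gamma\rfloor+1}.
\]
The limit is attained by the B-E-P scheme with lookup tables.
\end{theorem}
\begin{proof}
A table for $g$ files has $N^g-1\le g(N-1)N^{g-1}$ entries. Groups of at most $\lfloor\gamma\rfloor+1$ files therefore fit in the storage, and they give $R_\nu\le\lceil M/(\lfloor\gamma\rfloor+1)\rceil$.

For the converse fix $0<\eta<1$. Put $k=\lfloor\gamma\rfloor+2$ and $R=\lfloor(1-\eta)M/(k-1)\rfloor$, and let $N'$ be the number of servers with $R_\nu\le R$. In Lemma~\ref{lem:est} we have $s\ge\eta M$, $z\le3/(\eta N)$ and $\ell\le N^{\gamma+1}M$. Set
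\[
c=\eta^{-1}(3/\eta)^kN^{-\sigma},\qquad\sigma=k-\gamma-1\in(0,1].
\]
For large $N$ the hypotheses of that lemma hold and $ec\le1$. If $N'\ge1$, apply it to each of the $N'$ lists and compare with Lemma~\ref{lem:priv}:
\[
(N')^{M-N}\le N'(ec)^{\eta M}N^M .
\]
Hence $N'/N\le N^{(N+1)/M}(ec)^\eta\to0$. All but $o(N)$ servers have $R_\nu>R$, so $\liminf\Delta^*\ge(1-\eta)/(k-1)$. Now let $\eta\to0$.
\end{proof}

For instance, storing $N^{0.99}$ times the database on each server gives, in the limit, no improvement over storing it once. For comparison, the bound~\eqref{eq:sphere} yields only $1/(\gamma+1)$. The covering code approach of~\cite{ZYES18} at the same rate gives $\Delta$ of order $N/\log N$ for fixed $\gamma>0$.

\subsection{The B-E-P scheme with a fixed number of servers}

When $N$ is fixed, the rounding affects only a constant factor, and the question is whether the gain in~\eqref{eq:two} persists.

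\begin{theorem}\label{thm:const}
Fix $N\ge3$ and $0<c<1$. If $M/R$ is sufficiently large in terms of $N$ and $c$, then $\ell_N(M,R)\ge cRN^{M/R}$. Hence $\ell_N(kR,R)=(1-o(1))RN^k$ as $k\to\infty$, uniformly in $R$.
\end{theorem}

We will show that the summands of a typical query behave like table entries: they divide the files among themselves into nearly equal parts. Such near-partitions are rarer than arbitrary $R$-subsets by a factor of about $e^R$.

Entropy $\Ent$ and binary entropy $\Hb$ are measured in nats, and $[n]=\{1,\dots,n\}$. By subadditivity, a random set $U\subseteq[\ell]$ with $\E|U|=u$ satisfies
\begin{equation}\label{eq:set}
\Ent(U)\le u\ln(e\ell/u)\le u\ln(\ell/R)+R .
\end{equation}

We need three tools. The first is the biased form of the Friedgut--Kalai--Naor theorem~\cite{FKN02}.

\begin{proposition}[\cite{ADFS04,JOW15}]\label{prop:fkn}
For every integer $m\ge2$ and every $\eta>0$ there is $\xi>0$ such that the following holds for all $t$. Give $\{0,1\}^t$ the product measure of bias $1/m$. If the coefficients of $\phi:\{0,1\}^t\to\{0,1\}$ in the orthonormal Fourier basis satisfy $\sum_{|U|\ge2}\hat\phi(U)^2\le\xi$, then $\phi$ agrees with probability at least $1-\eta$ with a Boolean function of at most one coordinate.
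\end{proposition}

The second tool is where the assumption $N\ge3$ enters.

\begin{lemma}\label{lem:conv}
Let $N\ge3$. Then $A+d\ne A$ for all $d\ne0$. If a sum of independent random vectors is uniform on $A$, then one of them is uniform on a translate of $A$ and the others are constant.
\end{lemma}
\begin{proof}
No four distinct elements of $A$ sum to zero. If $A+d=A$, two cosets of $\{0,d\}$ inside $A$ would give such elements.

Suppose that two summands are nonconstant. If $d$ and $d'$ are nonzero differences within the supports of two different summands, then $A$ contains a translate of $\{0,d,d',d+d'\}$, so $d=d'$. Thus all supports lie in cosets of one group of order two. The sum then takes at most two values, a contradiction.
\end{proof}

The third tool counts near-partitions. Its proof uses a random ordering, in the spirit of~\cite{Rad97}.

\begin{lemma}\label{lem:part}
Let $G_1,\dots,G_\ell$ be $k$-subsets of $[M]$, and let $S$ be a random $t$-subset of $[\ell]$, with any distribution, where $kt\le M$. If $\E|\bigcup_{b\in S}G_b|\ge(1-\eta)M$ with $0<\eta\le\frac12$, then
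\[
\Ent(S)\le t\ln(\ell/t)+6\sqrt\eta\,t .
\]
\end{lemma}
\begin{proof}
List $S$ in a uniformly random order $b_1,\dots,b_t$. For $0\le j<t$, let $c_j$ be the probability that a uniform element of $G_{b_{j+1}}$ lies outside $G_{b_1}\cup\dots\cup G_{b_j}$. The hypothesis gives $\sum_j(1-c_j)\le\eta t$.

Now replace $b_{j+1}$ by a copy independent of $b_1,\dots,b_j$. Let $p_i$ be the probability that $S$ covers $i$. The sampled element equals $i$ with probability at least $p_i/M$, and the first $j$ sets cover $i$ with probability at least $p_ij/t$. Since $\sum_ip_i^2\ge(1-\eta)^2M$, the element now lies outside with probability at most
\[
c_j'=1-(1-\eta)^2j/t .
\]
By data processing,
\[
I(b_{j+1};b_1,\dots,b_j)\ge c_j\ln(1/c_j')-\Hb(c_j).
\]
We have $c_j'\ge\eta$, the function $\Hb$ is concave, and $\Ent(S)=\Ent(b_1,\dots,b_t)-\ln t!$. Summing over $j$ therefore gives
\[
\Ent(S)\le t\ln\frac\ell t+\sum_{j=0}^{t-1}\ln\frac{c_j'}{1-j/t}+t\eta\ln\frac1\eta+t\Hb(\eta).
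\]
The $j$th term of the sum is at most $\ln(1+\frac{2\eta t}{t-j})\le\sqrt{2\eta t/(t-j)}$, so the sum is at most $3\sqrt\eta\,t$. The last two terms total at most $3\sqrt\eta\,t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Suppose that there is a sequence of lists with $\kappa=M/R\to\infty$ and $\ell\le cRN^\kappa$. Append $R$ zero vectors to each list. After slightly increasing $c<1$, the inequality still holds eventually. For each $a\in A^M$ fix a set $S=S(a)$ of exactly $R$ indices with $\sum_{b\in S}h_b=a$. Take $a$ uniform, so that $\Ent(S)=M\ln N$.

Fix an integer $m\ge24$. All asymptotic notation refers to the sequence, with $N$ and $m$ fixed. Note that $R=o(M)$.

\emph{Step 1: each block is known to one colour class.}
Colour the elements of $S$ independently and uniformly with $m$ colours. Let $T_1,\dots,T_m$ be the classes, and put $Z_r=\sum_{b\in T_r}h_b$, so that $\sum_rZ_r=a$. We have $\Ent(T_1,\dots,T_m)=M\ln N+R\ln m$, and~\eqref{eq:set} gives
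\[
\sum_r\Ent(T_r)-\Ent(T_1,\dots,T_m)\le R\ln\frac{e\ell}R-M\ln N\le R .
\]
By data processing, the joint law of the $Z_r$ has divergence at most $R$ from the product of its marginals.

We next condition on a few random blocks, as in correlation rounding~\cite{RT12}. For $P\subseteq[M]$ and $i\notin P$, let $\pi_{r,i}$ be the law of $Z_r^i$ given the blocks $Z_r^P$. Let $\pi_i$ be the law of $(Z_r^i)_r$ given $Y=(Z_r^P)_r$. Apply the chain rule for divergence in a random order of the files, and average over the first $\lceil\sqrt{RM}\rceil$ positions. This yields a fixed set $P$ with $|P|\le\sqrt{RM}$ such that, for uniform $i\notin P$,
\[
\E\,D(\pi_i\,\|\,\pi_{1,i}\times\dots\times\pi_{m,i})\le\sqrt{R/M}=o(1).
\]
The blocks of $a$ are independent, so also
\[
\sum_iI(a^i;Y)\le\Ent(Y)\le m(N-1)|P|\ln2=o(M).
\]
Apply Pinsker's inequality to both estimates. With probability $1-o(1)$ over $i$ and $Y$, the law $\pi_i$ is within $o(1)$ of the product of the $\pi_{r,i}$ in total variation, and their convolution is within $o(1)$ of the uniform law on $A$.

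The space of $m$-tuples of laws on $\F_2^{N-1}$ is compact. By Lemma~\ref{lem:conv}, one $\pi_{r,i}$ is then within $o(1)$ of the uniform law on some $A+u$, and the others are within $o(1)$ of point masses whose locations sum to $u$.

Define $g_i(T_r)=Z_r^i+u$ if $\pi_{r,i}$ is at distance less than $1/(2N)$ from the uniform law on some $A+u$. Such a $u$ is unique. In all other cases, including $i\in P$ and sets that never occur as a class, let $g_i$ take a blank value $\bot$. By the symmetry of the colours, $g_i$ is one function on subsets of $[\ell]$, independent of $r$ and of $a$. For uniform $i\in[M]$, with probability $1-o(1)$,
\begin{equation}\label{eq:one}
\text{exactly one $g_i(T_r)$ is not $\bot$, and it equals $a^i$.}
\end{equation}

\emph{Step 2: each file has an owner.}
Fix $a$ and $i$, and let $\zeta$ be the probability over the colouring that~\eqref{eq:one} fails. For $T\subseteq S$ let $\phi(T)$ indicate that $g_i(T)\ne\bot$, and put $X=\sum_r\phi(T_r)$. Then $|\E\phi(T_1)-1/m|\le\zeta$ and $\operatorname{Var}X\le m^2\zeta$.

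The indicators of $b\in T_1$ and $b\in T_2$ have correlation $\rho=-1/(m-1)$. Hence
\begin{align*}
\operatorname{Var}X&=m\sum_{U\ne\emptyset}\hat\phi(U)^2\big(1+(m-1)\rho^{|U|}\big)\\
&\ge\frac{3m}4\sum_{|U|\ge2}\hat\phi(U)^2 .
\end{align*}
When $\zeta=o(1)$, Proposition~\ref{prop:fkn} shows that $\phi$ is within $o(1)$ of a Boolean function of at most one coordinate. Since $\phi$ has mean $1/m+o(1)$, this function is the indicator of $b\in T$ for some $b\in S$. Call $b$ the \emph{owner} of $i$. For the remaining $o(1)$ fraction of pairs $(a,i)$, choose an owner in $S$ arbitrarily.

Let $F_b$ be the set of files owned by $b$. These sets depend on $a$ and partition $[M]$. With probability $1-o(1)$,
\begin{equation}\label{eq:owner}
g_i(T_1)=\begin{cases}a^i&\text{if the owner of $i$ lies in $T_1$,}\\ \bot&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 3: a small sample reveals ownership.}
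Let $U\subseteq[\ell]$, $b\in U$ and $v\in A$. Consider the function on subsets of $U$ that equals $v$ on those containing $b$ and $\bot$ on the rest. Say that $b$ \emph{claims} $(i,v)$ in $U$ if $g_i$ agrees with this function on more than $3/4$ of the subsets of $U$. Any two such functions differ on at least half of the subsets, and each differs from the constant $\bot$ on half. In particular there is at most one claim on each $i$.

Let $w(U,b)\in(A\cup\{\bot\})^M$ record the claims of $b$ in $U$. For $b\in S$, let $a_b$ equal $a$ on $F_b$ and $\bot$ elsewhere.

Put $\theta=2/m$, and let $T$ contain each element of $S$ independently with probability $\theta$. Given $a$, a uniform subset of $T$ is distributed as $T_1$. By Markov's inequality, with probability $1-o(1)$ over $(a,i,T)$, equation~\eqref{eq:owner} holds for more than $3/4$ of the subsets of $T$. In that case the owner of $i$ claims $(i,a^i)$ if it lies in $T$, and nobody claims $i$ otherwise. Each exceptional $i$ contributes at most two to the following sum of Hamming distances, so
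\[
\E\sum_{b\in T}d_H(w(T,b),a_b)=o(M).
\]
Put $w_b=w(T\cup\{b\},b)$, which depends only on $T$ and $b$. For fixed $a$ and $b\in S$, the law of $T\cup\{b\}$ given $b\notin T$ is the law of $T$ given $b\in T$. Multiplying the last estimate by $(1-\theta)/\theta$ therefore gives
\begin{equation}\label{eq:dict}
\E\sum_{b\in S\setminus T}d_H(w_b,a_b)=o(M).
\end{equation}

\emph{Step 4: the parts are nearly equal.}
Let $k=\lfloor\kappa\rfloor$ and $B=\{b\in S\setminus T:|F_b|>k\}$. Let $a_B$ equal $a$ on $\bigcup_{b\in B}F_b$ and $\bot$ elsewhere. By~\eqref{eq:dict}, overlaying the words $w_b$, $b\in B$, predicts $a_B$ with $o(M)$ expected errors. Fano's inequality, applied to each block, gives $\Ent(a_B\mid T,B)=o(M)$. Therefore
\[
M\ln N\le\Ent(T)+\Ent(B)+o(M)+\Big(M-\E\sum_{b\in B}|F_b|\Big)\ln N .
\]
By~\eqref{eq:set}, $\Ent(T)+\Ent(B)\le(\theta M+\kappa\E|B|)\ln N+2R$. It follows that
\[
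\E\sum_{b\in B}(|F_b|-k)\le\theta M+o(M).
\]
Since $\E\sum_{b\in S\setminus T}|F_b|=(1-\theta)M$, we obtain
\[
\E\sum_{b\in S\setminus T}\min\{|F_b|,k\}\ge(1-2\theta-o(1))M .
\]
Shrink or enlarge the set of nonblank positions of $w_b$ to a $k$-set $G_b$, by a rule depending only on $w_b$. Then
\[
|G_b\cap F_b|\ge\min\{|F_b|,k\}-d_H(w_b,a_b).
\]
The sets $F_b$ are disjoint, so by~\eqref{eq:dict} we eventually have
\begin{equation}\label{eq:cover}
\E\Big|\bigcup_{b\in S\setminus T}G_b\Big|\ge(1-3\theta)M .
\end{equation}

\emph{Step 5: counting.}
Put $\eta=\sqrt{3\theta}\le\frac12$. Conditioning on $T$ fixes the sets $G_b$ and the size $t=R-|T|$ of $S\setminus T$. By~\eqref{eq:cover} and Markov's inequality, the conditional law of $S\setminus T$ satisfies the hypothesis of Lemma~\ref{lem:part} with probability at least $1-\eta$ over $T$. For such $T$ we have $t\ge(1-\eta)R$, and hence $t\ln(R/t)\le\eta R$. For the other $T$ we use~\eqref{eq:set}. Altogether,
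\[
\Ent(S\mid T)\le(1-\theta)R\ln(\ell/R)+(6\sqrt\eta+2\eta)R .
\]
Add $\Ent(T)\le\theta R\ln(\ell/R)+\theta R\ln(e/\theta)$ and divide by $R$:
\[
\kappa\ln N\le\ln(\ell/R)+6\sqrt\eta+2\eta+\theta\ln(e/\theta).
\]
But $\ln(\ell/R)\le\kappa\ln N+\ln c$ with $\ln c<0$, and the last three terms tend to zero as $m$ grows. A sufficiently large fixed $m$ gives a contradiction.

The second assertion of the theorem follows from the first and Proposition~\ref{prop:table}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We compared coded storage with lookup tables for servers that store binary linear combinations and read them whole. With many servers, and many more files than servers, the optimal access complexity of scalar linear schemes is a step function of the storage exponent, and tables attain it. With a fixed number $N\ge3$ of servers, tables for $k$ files have asymptotically optimal storage for the B-E-P queries as $k$ grows, in contrast with the case $N=2$.

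The exact tradeoff for fixed $N\ge3$ and bounded $M/R$ remains open, as does the best constant in Theorem~\ref{thm:stair}. Our lower bounds do not cover nonlinear storage, access to parts of substrings, or schemes of lower rate.

\end{document}
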